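\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dirac}{Dirac}

\title{Low-Rank Matrix Generation with Missing Entries:\\ Minimax-Optimal End-to-End Guarantees}
\author{Claude}
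\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model for large matrices can be built by learning shared rank-$R$ row and column subspaces and fitting a flow to the $R\times R$ cores. Wu, Zhu and Xie bounded the Wasserstein error of this method, CoreFlow, for a fully observed population, and left incomplete data open. We prove a finite-sample guarantee for a version of the method trained on $N$ matrices whose entries are observed independently with probability $p$. For each fixed $R\ge3$ and every distribution on the unit Frobenius ball, the expected squared $W_2$ error exceeds that of the best rank-$R$ generator, $\delta^2$, by at most a constant times
\[
\frac{N^{-2/R^2}}{p^2}+\left(\frac{\kappa\delta}{1+\kappa+\log(1+\kappa\delta N^{1/R^2})}\right)^2,
\qquad \kappa=\log\frac1p .
\]
The bound does not depend on the size of the matrices, and it needs no incoherence, eigengap, density or noise model. A matching lower bound shows that it is minimax optimal jointly in $N$, $p$ and $\delta$. The second term is an unavoidable interaction between missing entries and imperfect low rank. We attain it by extrapolating, in the observation rate, a polynomial derived from quantum mean estimation.
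\end{abstract}

\section{Introduction}

Weather fields, sensor arrays and medical scans are recorded as large matrices, often with gaps. Samples from one source tend to share a few row and column patterns. A generator that learns those patterns has only a small core matrix left to model.

CoreFlow, due to Wu, Zhu and Xie \cite{wzx}, follows this plan. It estimates orthonormal factors $(U^*,V^*)$ and then trains a flow on the cores $U^{*\top}MV^*$. Suppose that $M=U_0S_0V_0^\top+E\in\R^{m_1\times m_2}$, with $\E\|S_0\|_F^2\le RC_S^2$, $\E[E\mid S_0]=0$ and $\E\|E\|_2^2\le\tau^2$. Their main result \cite[Theorem 4.7]{wzx} is
\begin{equation}\label{eq:old}
W_2(\hat p_M,p_M)\le \sqrt R\,C_S(\sin\Theta_U+\sin\Theta_V)+e^{L_v}\sqrt{2C_F\varepsilon}+\sqrt{\min(m_1,m_2)}\,\tau .
\end{equation}
Here $\Theta_U,\Theta_V$ are the largest angles between the learned and true subspaces, $\varepsilon$ is the velocity error against the population flow, $L_v$ is a Lipschitz constant, and $C_F$ comes from conditions on densities and scores. The bound assumes complete matrices and takes both statistical errors as inputs. Its authors leave a theory for missing observations to future work.

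Missing entries affect more than the subspaces. Even when these are known, the core of an incomplete matrix cannot be computed. An estimated core picks up part of the residual $E$, and this distorts the \emph{distribution} of the training cores by an amount that does not decrease with $N$. Keeping only complete samples removes the distortion, but retains a fraction $p^{m_1m_2}$ of the data.

We determine the cost of these effects. The \emph{contributions} are as follows. (i) \emph{A finite-sample guarantee under missingness.} Theorem~\ref{thm:main} is an oracle inequality with leading constant one. It holds for every bounded distribution and every observation rate, and it is free of $m_1$ and $m_2$. Its population form, Proposition~\ref{prop:population}, needs only second moments and sharpens \eqref{eq:old} at $p=1$. (ii) \emph{Matching lower bounds.} Theorem~\ref{thm:lower} shows that the excess error is optimal in $N$, $p$ and $\delta$ simultaneously, up to a factor polynomial in $R$. For fixed $p<1$ and $\delta>0$ its order is $(\log N)^{-2}$, whereas it decays polynomially if $p=1$ or $\delta=0$. (iii) \emph{An optimal encoder for incomplete matrices.} We replace each missing core by a signed measure whose average over the mask is a probability measure concentrated near the true core.

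\subsection{Related Works}

\textit{Generative models with low-dimensional structure.} Rates governed by an intrinsic dimension are known for diffusion models on linear subspaces \cite{chen}, for flow matching under a small Wasserstein dimension \cite{cbb}, and for smooth latent models with isotropic Gaussian noise \cite{haoji}. These results use complete samples. Tucker structure is used for conditional diffusion in \cite{kong}. Our treatment of the velocity error is the Gr\"onwall argument of \cite{albergo,benton}, and our sampling estimate adapts the multiscale bound of \cite{weedbach} to signed measures.

\textit{Learning from incomplete observations.} Flow matching with missing data is analyzed in \cite{khan} in terms of the error of a completion model. Density estimation under data missing at random is treated in \cite{cherief}, in the ambient space and under a positivity condition. For subspace estimation, \cite{cai,yan} give fine guarantees under incoherence and spectral conditions. We need only reconstruction error, for which the reweighted covariance of \cite{lounici} and familiar excess-risk arguments for PCA \cite{reiss} suffice. Lossy population recovery \cite{moitra,psw} estimates individual probabilities of binary strings from erased samples, and is the closest precedent for our dimension-free inversion of the mask. We know of no earlier minimax Wasserstein rate for approximately low-rank generation from incomplete data.

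\textit{Volume sampling, extrapolation and quantum polynomials.} Our encoder combines three existing ideas. The first is regression by volume sampling \cite{dw}. The second is to corrupt the data further and extrapolate back \cite{simex}, which Genans and Scornet \cite{genans} apply to stochastic gradients with missing entries. The third is that quantum query algorithms yield low-degree polynomials \cite{beals}. We use the unitary from the mean estimator of Kothari and O'Donnell \cite{ko}, with preliminary steps modelled on quantile finding \cite{hamoudi} and amplitude estimation \cite{bhmt}. The guarantee in \cite{ko} holds with constant probability. We need a mean-square version at an unknown scale, and prove it directly. No quantum computation is involved.

\section{Preliminaries}

\subsection{Flow matching}\label{sec:fm}

Let $\tilde p_s$ be a \emph{training law} on $\R^d$ with finite second moment. For independent $s\sim\tilde p_s$ and $z\sim\mathcal N(0,I_d)$, let $\rho_t$ be the law of $x_t=(1-t)s+tz$. Flow matching \cite{lipman} fits a field $\hat v$ to
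\[
v(x,t)=\E[z-s\mid x_t=x].
\]
The generated law $\hat p_s$ is obtained by solving $\dot x=\hat v(x,t)$ from $t=1$ to $t=0$, starting from $\mathcal N(0,I_d)$.

If $\tilde p_s=\sum_iw_i\mathcal N(c_i,\varsigma^2I_d)$ is a finite mixture with $\varsigma>0$, Gaussian conditioning gives
\begin{equation}\label{eq:closed}
v(x,t)=\frac{\dot\sigma_t}{\sigma_t}\bigl(x-(1-t)m_t(x)\bigr)-m_t(x),\qquad \sigma_t^2=(1-t)^2\varsigma^2+t^2 .
\end{equation}
Here $m_t(x)$ is the mean of the $c_i$ under weights proportional to $w_i\exp(-\|x-(1-t)c_i\|^2/2\sigma_t^2)$. The Jacobian of $m_t$ is $(1-t)\sigma_t^{-2}$ times their covariance, so $v$ is Lipschitz in $x$, uniformly in $t$.

\subsection{Kernels of low order}

A \emph{rate-$t$ mask} is a random set $\Omega$ that contains each coordinate independently with probability $t$. The map $\cP_\Omega$ sets the other coordinates to zero. A function on $\R^m$ has \emph{order at most $T$} if it is a sum of functions that each depend on at most $T$ coordinates. A kernel $Q(y,\cdot)$ of uniformly bounded mass has order at most $T$ if $y\mapsto Q(y,B)$ does for every Borel set $B$. The average of $Q(\cP_\Omega y,B)$ over a rate-$t$ mask is then a polynomial in $t$ of degree at most $T$. Its value at $t=1$ is therefore determined by the rates $t\le p$, which we can simulate.

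\section{Algorithm}

\subsection{Settings and Goal}

We observe $(\cP_{\Omega_i}M_i,\Omega_i)$ for $i=1,\dots,N$, where $M_i\sim p_M$. Fix $R\le\min(m_1,m_2)$, and let $U\in\R^{m_1\times R}$ and $V\in\R^{m_2\times R}$ range over matrices with orthonormal columns. Define
\[
\cL(U,V)=\E\|M-UU^\top MVV^\top\|_F^2,\qquad \delta^2=\min_{U,V}\cL(U,V).
\]
A \emph{rank-$R$ generator} is a law supported on $\{USV^\top:S\in\R^{R\times R}\}$ for some $(U,V)$.

\textbf{Goal.} The least squared distance from $p_M$ to a rank-$R$ generator is $\delta^2$ (Proposition~\ref{prop:pyth}). We seek a rank-$R$ generator $\hat p_M$ with small \emph{excess error} $W_2^2(\hat p_M,p_M)-\delta^2$.

\textbf{Notation.} We identify $M$ with $x=\mathrm{vec}(M)$ and put $d=R^2$, $A=V\otimes U$ and $P=AA^\top$. The core of $x$ is $A^\top x$, and its law is $p_s^*$. The squared norm of row $j$ of $A$ is $\ell_j$, so $\sum_j\ell_j=d$. A set used as a subscript selects rows. We write $\bar p=1-p$, $\kappa=\log(1/p)$ and $n=\lfloor N/2\rfloor$, and we will use
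\begin{equation}\label{eq:kappa}
\frac{\kappa}{1+\kappa}\le\bar p\le\min(1,\kappa)\le\frac{2\kappa}{1+\kappa}.
\end{equation}
The norm $\|\cdot\|_{\rm TV}$ equals one on probability measures. The letters $c,C$ denote positive universal constants, and minimizers are chosen measurably.

\subsection{Stage I: shared geometry from reweighted second moments}

From the first $n$ samples, estimate $\Sigma=\E xx^\top$ and the loss by
\[
\widehat\Sigma_{jk}=\frac1n\sum_{i=1}^n\frac{\one\{j,k\in\Omega_i\}}{p^{|\{j,k\}|}}\,x_{ij}x_{ik},
\qquad
\widehat\cL(U,V)=\tr\bigl((I-P)\widehat\Sigma\bigr).
\]
At $p=1$ this is the Stage-I objective of \cite{wzx}. Let $(U^*,V^*)$ minimize it, and put $\hat\delta^2=\max\{0,\widehat\cL(U^*,V^*)\}$.

The two partial traces $\widehat C_L,\widehat C_R$ of $\widehat\Sigma$ are unbiased for $C_L=\E MM^\top$ and $C_R=\E M^\top M$. Their leading $R$ eigenvectors give a cheaper \emph{spectral estimate} $(U^{(0)},V^{(0)})$.

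\subsection{Stage II: encoding incomplete matrices and fitting the flow}\label{sec:stage2}

\begin{definition}
Fix $A$. An \emph{$(\eta,\Lambda)$-encoder} is a randomized rule that maps $(\cP_\Omega x,\Omega)$ to a signed measure $\widehat K$ on $\R^d$, with the following property. For every fixed $x$ and a rate-$p$ mask $\Omega$, the mean $K(x,\cdot)=\E\widehat K$ is a probability measure, and
\[
\int\|s-A^\top x\|^2K(x,ds)\le\eta\|x-Px\|^2,\qquad \E\|\widehat K\|_{\rm TV}^2\le\Lambda .
\]
Its \emph{encoded law} is $\nu=\int K(x,\cdot)\,p_M(dx)$.
\end{definition}

Thus $\eta$ measures distortion, and $N/\Lambda$ is an effective sample size. For data in the unit ball, Stage II takes $A=V^*\otimes U^*$ and has four steps.

\begin{enumerate}
\item \emph{Select.} If $p=1$, use the exact core. Otherwise, among the encoders of Proposition~\ref{prop:enc}(iii)--(iv) with $\eta\le d$, choose one minimizing $\eta\hat\delta^2+(\Lambda/N)^{2/d}$.
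\item \emph{Encode.} Apply it to the next $n$ samples. Push each output forward by the Euclidean projection onto the unit ball, and let $\overline K$ be the average.
\item \emph{Restore positivity.} Put $r=3(\Lambda/n)^{1/d}$ and $k=\max\{0,\lfloor\log_2(1/r)\rfloor\}$. Take nested partitions $\mathcal B_0,\dots,\mathcal B_k$ of the ball, with $\mathcal B_0$ trivial, such that $\mathcal B_l$ has at most $(3\cdot2^l)^d$ cells of diameter at most $4\cdot2^{-l}$. Choose a finitely supported probability measure $\tilde\nu$ on the ball that minimizes
\begin{equation}\label{eq:lp}
\|\tilde\nu-\overline K\|_{\mathcal B}:=\sum_{l=1}^k4^{-l}\sum_{B\in\mathcal B_l}|\tilde\nu(B)-\overline K(B)| .
\end{equation}
This is a linear program.
\item \emph{Fit.} Run flow matching with training law $\tilde p_s=\tilde\nu*\mathcal N(0,I_d/(dN))$.
\end{enumerate}

\paragraph{Generating a new matrix.} Draw $\hat s\sim\hat p_s$ and return $U^*\mathrm{mat}(\hat s)V^{*\top}$. Its law is $\hat p_M$.

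\section{Theoretical Properties}

We treat the geometry, the encoder and the flow in turn, and then combine them. The proofs are in Appendix~\ref{app}. The following assumption is in force throughout.

\begin{assumption}[Observation model]
The matrices $M_1,\dots,M_N$, $N\ge2$, are i.i.d.\ with $\E\|M\|_F^2<\infty$. The sets $\Omega_i$ are independent rate-$p$ masks, independent of the matrices, and $p\in(0,1]$ is known.
\end{assumption}

The first proposition is the Pythagorean identity for a measure supported on a subspace.

\begin{proposition}[Exact decomposition]\label{prop:pyth}
For all $(U,V)$ and every law $\mu$ on $\R^d$,
\[
W_2^2(A_\#\mu,p_M)=\cL(U,V)+W_2^2(\mu,p_s^*).
\]
\end{proposition}

\begin{proposition}[Geometry from incomplete matrices]\label{prop:geom}
Suppose that $\E\|M\|_F^4\le B^4$, and let $\Delta=\sup_{U,V}|\widehat\cL(U,V)-\cL(U,V)|$.
\begin{enumerate}
\item[(i)] We have $\cL(U^*,V^*)\le\delta^2+2\Delta$ and $\E\Delta\le(R+1)B^2/(p\sqrt n)$.
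\item[(ii)] If $\lambda=\min\{\lambda_R(C_L),\lambda_R(C_R)\}>0$, then $(\E\cL(U^*,V^*))^{1/2}\le\delta+\sqrt{8R}\,B^2/(p\sqrt{\lambda n})$.
\item[(iii)] The spectral estimate satisfies $\E\cL(U^{(0)},V^{(0)})\le2\delta^2+2\sqrt{2R}\,B^2/(p\sqrt n)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (ii) gives the $N^{-1/2}$ geometric error of \cite[Remark 4.8]{wzx} without the factor $\sqrt{m_1}+\sqrt{m_2}$, and in the presence of noise and missing entries. Parts (i) and (iii) need no spectral condition.
\end{remark}

Next come the encoders. Part (iv) is the main step towards the optimal rate.

\begin{proposition}[Encoders]\label{prop:enc}
There is a universal $C_0\ge1$ such that, for every $A$, encoders exist with the following parameters $(\eta,\Lambda)$.
\begin{enumerate}
\item[(i)] \emph{Exact core:} $(0,1)$, if $p=1$.
\item[(ii)] \emph{Least squares:} $(8\bar p\ell/p,\,2)$, if $\ell:=\max_j\ell_j\le p/(8\log 2d)$.
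\item[(iii)] \emph{Volume sampling:} $(d,\,p^{-d})$.
\item[(iv)] \emph{Extrapolation:} $\bigl(C_0d^2\bar p^2/T^2,\ e^{C_0d(1+\kappa)T}\bigr)$, for every integer $T\ge1$, if $p<1$.
\end{enumerate}
\end{proposition}

Part (ii) covers the completion step of \cite{wzx}. With the subspaces fixed, that step updates the core by $s\leftarrow A_\Omega^\top x_\Omega+(I-A_\Omega^\top A_\Omega)s$. It converges to the least-squares core whenever $A_\Omega^\top A_\Omega\succ0$.

\begin{assumption}[Flow accuracy]\label{as:flow}
There are constants $L_v,\varepsilon$ such that, almost surely, $\hat v$ is measurable and $L_v$-Lipschitz in $x$, and $\int_0^1\!\int\|\hat v-v\|^2d\rho_t\,dt\le\varepsilon^2$. Here $v$ and $\rho_t$ are those of the training law.
\end{assumption}

For the algorithm of Section~\ref{sec:stage2} the training law is known, so $\varepsilon$ is only a fitting error. The explicit field \eqref{eq:closed} achieves $\varepsilon=0$.

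\begin{proposition}[Population guarantee]\label{prop:population}
Fix any $(U,V)$, any $(\eta,\Lambda)$-encoder and any training law. Under Assumption~\ref{as:flow}, the law $\hat p_M=A_\#\hat p_s$ satisfies
\begin{equation}\label{eq:pop}
W_2^2(\hat p_M,p_M)\le\cL(U,V)+\Bigl(\sqrt{\eta\cL(U,V)}+W_2(\tilde p_s,\nu)+e^{L_v}\varepsilon\Bigr)^2 .
\end{equation}
In the setting of \eqref{eq:old}, where $p=1$ and $\tilde p_s=p_s^*$, this gives
\begin{equation}\label{eq:complete}
W_2^2(\hat p_M,p_M)\le RC_S^2(\sin^2\Theta_U+\sin^2\Theta_V)+e^{2L_v}\varepsilon^2+\min(m_1,m_2)\tau^2 .
\end{equation}
\end{proposition}

Compared with \eqref{eq:old}, the terms in \eqref{eq:complete} add in squares, $\varepsilon$ replaces $\sqrt{2C_F\varepsilon}$, and the density and score conditions disappear. This special case uses only standard arguments. The main result makes every statistical term explicit, for every $p$. Define
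\[
\gamma(\delta)=\frac{\kappa\delta}{1+\kappa+\log(1+\kappa\delta N^{1/d})}.
\]

\begin{theorem}[End-to-end guarantee from incomplete samples]\label{thm:main}
Let $R\ge3$, and let $p_M$ be any law with $\|M\|_F\le1$ almost surely. Under Assumption~\ref{as:flow}, the two-stage algorithm satisfies
\[
\E W_2^2(\hat p_M,p_M)\le
\underbrace{\delta^2}_{\textnormal{(a)}}
+\underbrace{\frac{CR^3}{p\sqrt N}}_{\textnormal{(b)}}
+\underbrace{\frac{CN^{-2/d}}{p^2}}_{\textnormal{(c)}}
+\underbrace{CR^4\gamma(\delta)^2}_{\textnormal{(d)}}
+\underbrace{2e^{2L_v}\varepsilon^2}_{\textnormal{(e)}} .
\]
Term \textnormal{(a)} is the error of the best rank-$R$ generator. Terms \textnormal{(b)} and \textnormal{(c)} come from estimating the subspaces and the core law. Term \textnormal{(d)} comes from the residual entering the core through the mask, and \textnormal{(e)} from fitting the velocity. The algorithm does not need to know $\delta$.
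\end{theorem}

Let $\mathcal M(\delta_0)$ be the set of laws on the unit Frobenius ball of $\R^{m_1\times m_2}$ with $\delta\le\delta_0$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $R\ge3$ and $\delta_0\in[0,1]$.
\begin{enumerate}
\item[(i)] Suppose that $p=1$ or $m_1\ge CR^2(1+\log(eN)/\kappa)$. Every estimator $\hat p$ that returns a rank-$R$ generator satisfies
\[
\sup_{\mathcal M(\delta_0)}\bigl(\E W_2^2(\hat p,p_M)-\delta^2\bigr)\ge\frac c{R^2}\min\Bigl\{1,\frac{N^{-2/d}}{p^2}\Bigr\}+\frac c{R^6}\gamma(\delta_0)^2 .
\]
\item[(ii)] Suppose that $m_1m_2\ge\log_2(4N)$. Every estimator, of any rank, satisfies
\[
\sup_{\mathcal M(\delta_0)}\E W_2^2(\hat p,p_M)\ge\frac c{R^2}\min\Bigl\{1,\frac{N^{-2/d}}{p^2}\Bigr\}+c\delta_0^2 .
\]
\end{enumerate}
\end{theorem}

Take $\varepsilon=0$ in Theorem~\ref{thm:main}. Term (b) is at most $R^3$ times term (c), the function $\gamma$ is nondecreasing, and $W_2(\hat p_M,p_M)\le3$ always. Under the size condition of part (i), the minimax excess error over rank-$R$ generators is therefore
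\begin{equation}\label{eq:minimax}
\inf_{\hat p}\sup_{\mathcal M(\delta_0)}\bigl(\E W_2^2(\hat p,p_M)-\delta^2\bigr)\ \asymp_R\ \min\Bigl\{1,\frac{N^{-2/R^2}}{p^2}\Bigr\}+\gamma(\delta_0)^2 .
\end{equation}
If a constant factor on $\delta^2$ is acceptable, a simpler method matches part (ii).

\begin{corollary}[A polynomial-time version]\label{cor:fast}
In the setting of Theorem~\ref{thm:main}, use $(U^{(0)},V^{(0)})$ and the volume-sampling encoder, which either discards a sample or returns one core. Let $\tilde\nu$ be the empirical law of the retained cores after projection onto the ball, or $\Dirac(0)$ if there are none. The training law is then computable with polynomially many arithmetic operations and two eigendecompositions, and
\[
\E W_2^2(\hat p_M,p_M)\le CR^2\delta^2+CR^{5/2}p^{-2}N^{-2/d}+2e^{2L_v}\varepsilon^2 .
\]
\end{corollary}

\begin{remark}[Bottlenecks]
For exactly low-rank data, \eqref{eq:minimax} says that missing entries multiply the worst-case $W_2$ error by $1/p$ and leave its exponent unchanged. For fixed $p<1$ and $\delta>0$, term (d) eventually dominates, since $\gamma(\delta)\sim d\kappa\delta/\log N$. To see why, let one core entry aggregate $L$ residual entries equal to $\pm\delta/\sqrt L$. The parity of their signs shifts the core law by order $\delta/L$. That parity is invisible unless all $L$ entries are seen together, which is unlikely in any sample once $L\gg(\log N)/\kappa$. Such examples have coherent subspaces. For incoherent ones, Proposition~\ref{prop:enc}(ii) and \eqref{eq:pop} give a small distortion while keeping at least half of the samples on average.
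\end{remark}

\section{Conclusions}

We extended the end-to-end guarantee for CoreFlow to finitely many incomplete matrices and found the minimax excess error for every fixed rank $R\ge3$. The rate does not depend on the ambient dimension. It contains a logarithmic term that is present only when entries are missing and the low-rank model is inexact. Several limitations remain. The masks are independent with a known rate, and the upper and lower bounds differ by a power of $R$. The leading constant one uses a global minimizer in Stage I, and we make no efficiency claim for that version. Finally, the term $N^{-2/R^2}$ is small only for very large samples, so guarantees at large rank require further assumptions on the core.

\appendix
\section{Proofs}\label{app}

\subsection{Geometry}

\begin{proof}[Proof of Proposition~\ref{prop:pyth}]
For all $x$ and $s$ we have $\|x-As\|^2=\|x-Px\|^2+\|A^\top x-s\|^2$. A coupling of $p_M$ and $\mu$ induces a coupling of $p_s^*$ and $\mu$. Every coupling of the latter pair arises this way, by drawing $x$ from its conditional law given $A^\top x$. Take expectations and minimize.
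\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
Let $(U^\circ,V^\circ)$ minimize $\cL$. Write $\cL^*=\cL(U^*,V^*)$ and $P_U=UU^\top$.

(i) The first claim follows from $\widehat\cL(U^*,V^*)\le\widehat\cL(U^\circ,V^\circ)$. Each weight in $\widehat\Sigma$ has mean one and second moment at most $p^{-2}$. Therefore
\[
\E\|\widehat\Sigma-\Sigma\|_F^2\le\frac{B^4}{np^2},\qquad \E\bigl(\tr(\widehat\Sigma-\Sigma)\bigr)^2\le\frac{B^4}{np^2}.
\]
Since $\|P\|_F=R$, we have $\Delta\le|\tr(\widehat\Sigma-\Sigma)|+R\|\widehat\Sigma-\Sigma\|_F$, which gives the second claim.

(ii) Let $P_L$ project onto $R$ leading eigenvectors of $C_L$. For all $(U,V)$,
\[
\cL(U,V)\ge\tr((I-P_U)C_L)\ge\lambda\tr((I-P_U)P_L)=\tfrac\lambda2\|P_U-P_L\|_F^2 .
\]
Hence $\|P_{U^*}-P_{U^\circ}\|_F\le\sqrt{2/\lambda}\,(\sqrt{\cL^*}+\delta)$, and likewise for $V$. The Kronecker projectors then satisfy $\|P^*-P^\circ\|_F\le\sqrt{8R/\lambda}\,(\sqrt{\cL^*}+\delta)$. Empirical optimality gives
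\[
\cL^*-\delta^2\le\tr\bigl((P^*-P^\circ)(\widehat\Sigma-\Sigma)\bigr)\le\sqrt{8R/\lambda}\,(\sqrt{\cL^*}+\delta)\|\widehat\Sigma-\Sigma\|_F .
\]
Thus $\sqrt{\cL^*}\le\delta+\sqrt{8R/\lambda}\,\|\widehat\Sigma-\Sigma\|_F$. Take $L^2$ norms.

(iii) Condition on one sample $M$. By Minkowski's inequality, its estimate of $(C_L)_{aa'}$ has second moment at most $p^{-2}(\sum_b|M_{ab}M_{a'b}|)^2\le p^{-2}\|M_{a\cdot}\|^2\|M_{a'\cdot}\|^2$. So $\E\|\widehat C_L-C_L\|_F^2\le B^4/(np^2)$. Comparing $U^{(0)}$ with $U^\circ$ yields
\[
\tr((I-P_{U^{(0)}})C_L)\le\delta^2+\sqrt{2R}\,\|\widehat C_L-C_L\|_F .
\]
The same holds on the right, and $\cL(U,V)\le\tr((I-P_U)C_L)+\tr((I-P_V)C_R)$.
\end{proof}

\subsection{Encoders}

Orders add under products of functions. They also add under composition of kernels. Indeed, if $Q$ has order at most $T$, put
\[
Q_I(y,\cdot)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}Q(\cP_{I'}y,\cdot).
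\]
These bounded signed kernels depend only on $y_I$, vanish for $|I|>T$, and sum to $Q$. Suppose that $Q'(y,z,\cdot)$ is uniformly bounded and has order at most $T'$ in $y$ for each $z$. Expanding both kernels shows that $\int Q(y,dz)Q'(y,z,\cdot)$ has order at most $T+T'$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $Q$ be a probability kernel of order at most $T$, where $T\ge1$ is an integer. From the entries of $y$ on a rate-$p$ mask one can form a signed measure $\widehat Q$ with $\E\widehat Q=Q(y,\cdot)$ and $\|\widehat Q\|_{\rm TV}\le(2e/p)^T$.
\end{lemma}

\begin{proof}
For $0\le k\le T$, thin the mask to a mask $\Omega^{(k)}$ of rate $t_k=kp/T$. Set
\[
\widehat Q=\sum_{k=0}^T\lambda_kQ(\cP_{\Omega^{(k)}}y,\cdot),\qquad\lambda_k=\prod_{j\ne k}\frac{1-t_j}{t_k-t_j}.
\]
The mean of $Q(\cP_\Omega y,\cdot)$ at rate $t$ is $\sum_{|I|\le T}t^{|I|}Q_I(y,\cdot)$, so Lagrange interpolation gives unbiasedness. Also $|\lambda_k|\le(T/p)^T/(k!(T-k)!)$, whence $\sum_k|\lambda_k|\le(2T/p)^T/T!\le(2e/p)^T$.
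\end{proof}

Averaging $T$ importance-sampled coordinates estimates an inner product with mean-square error of order $1/T$. General kernels of order $T$ do quadratically better.

\begin{lemma}[Inner products at an unknown scale]\label{lem:inner}
For every $a\in\R^m$ and integer $T\ge1$, there is a probability kernel $Q$ from $\R^m$ to $\R$, of order at most $CT$, such that for all $y$,
\[
\int(s-a^\top y)^2Q(y,ds)\le C\|a\|^2\|y\|^2/T^2 .
\]
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Otherwise rescale so that $\|a\|=1$, and discard the coordinates where $a_j=0$. Put $Y_j=y_j/a_j$ and $\av f=\sum_ja_j^2f_j$. Then $\mu:=\av Y=a^\top y$ and $\sigma^2:=\av{Y^2}\le\|y\|^2$.

The formula $J(\sin^2z)=(\sin Tz/(T\sin z))^8$ defines a polynomial $J$ of degree $4(T-1)$. It satisfies
\begin{equation}\label{eq:J}
0\le J(b)\le\min\{1,(T^2b)^{-4}\}\ \text{ on }[0,1],\qquad J(b)\ge(2/\pi)^8\ \text{ on }[0,T^{-2}].
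\end{equation}

\emph{Step 1: truncation.} Draw $\beta\in[0,1]$ with density $F=J/\int_0^1J$. By \eqref{eq:J}, $F\le CT^2$ and $\E\beta\le C/T^2$. Let
\[
H=\inf\{t\ge0:\av{\one\{|Y|>t\}}\le\beta\},\qquad\widetilde Y=Y\one\{|Y|\le H\},\qquad\tilde\mu=\av{\widetilde Y}.
\]
If $\beta$ were uniform, $H$ would have second moment $\sigma^2$. Also $(\mu-\tilde\mu)^2\le\sigma^2\beta$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:H}
\E H^2\le CT^2\sigma^2,\qquad\E(\mu-\tilde\mu)^2\le C\sigma^2/T^2 .
\end{equation}
The law of $H$ has order at most $4T$, because for bounded $\varphi$,
\[
\E\varphi(H)=\sum_ja_j^2\varphi(|Y_j|)\int_0^1F\bigl(\av{\one\{|Y|>|Y_j|\}}+r\av{\one\{|Y|=|Y_j|\}}\bigr)\,dr .
\]

\emph{Step 2: choosing a scale.} Given $H>0$, write $\tilde\sigma:=\av{\widetilde Y^2}^{1/2}=H\sin\vartheta$ with $\vartheta\in[0,\pi/2]$. Independently of $\beta$, draw $Z\in[-\pi/2,\pi/2]$ with density proportional to $J(\sin^2z)$. By \eqref{eq:J}, $\E(T|Z|)^5\le C$ and $\Pr(T|Z|\le1)\ge c$. Set
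\[
h=H\bigl(|\sin(\vartheta+Z)|+1/T\bigr).
\]
Since $|h-H/T-\tilde\sigma|\le H|Z|$ and $h\ge H/T$, we have
\begin{equation}\label{eq:h}
\tilde\sigma\le h(1+T|Z|),\qquad h\le(\sigma+H/T)(1+T|Z|),\qquad\tilde\sigma\le h\ \text{ if }T|Z|\le1 .
\end{equation}
For fixed $H$, periodicity shows that $\E\varphi(h)$ is a constant multiple of
\[
\int_{-\pi/2}^{\pi/2}\varphi\bigl(H(|\sin z|+1/T)\bigr)\,J(\sin^2(z-\vartheta))\,dz .
\]
This is an even trigonometric polynomial in $2\vartheta$ of degree at most $4T$. It is thus a polynomial of that degree in $\cos2\vartheta=1-2\av{\widetilde Y^2}/H^2$, a function of order one. So for fixed $H$ the law of $h$ has order at most $4T$.

\emph{Step 3: locating the mean.} Fix $H$, $h$ and a candidate $s\in[-h,h]$. Put $u=(\widetilde Y-s)/h$ and $g=\one+iu$. In this step norms are taken in the inner product $(f,f')=\av{\bar ff'}$. Following \cite{ko}, define
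\[
\mathcal Uf=2\av{\phi f}\one-\phi f,\qquad\phi_j=\bar g_j/g_j .
\]
This operator is multiplication by a unimodular function followed by a reflection, so it is unitary. Direct calculation gives
\begin{equation}\label{eq:U}
g-\mathcal Ug=2i\av u\one .
\end{equation}
Let $\Pi=T^{-1}\sum_{k=0}^{T-1}\mathcal U^k$ and $G=2+\tilde\sigma/h$, so that $\|g\|\le G$. Applying $\Pi$ to \eqref{eq:U} gives $2iT\av u\Pi\one=g-\mathcal U^Tg$. Identity \eqref{eq:U} also gives $\|\mathcal U^{-k}g-g\|\le2k|\av u|$. Hence $\|\Pi^*g-g\|\le T|\av u|$, and $|(\Pi\one,g)|\ge|\av g|-T|\av u|\ge1-T|\av u|$. Together these yield
\begin{equation}\label{eq:Pi}
\frac{1-T|\av u|}G\le\|\Pi\one\|\le\min\Bigl\{1,\frac G{T|\av u|}\Bigr\},\qquad\text{where }\av u=\frac{\tilde\mu-s}h .
\end{equation}
Now let $s$ vary, and define the nonnegative measure
\[
\mathfrak m(ds)=\frac Th\|\Pi\one\|^4\,\one\{|s|\le h\}\,ds .
\]
Its mass is at most $2T$. For fixed $(H,h)$ it has order at most $4T$, since $\|\Pi\one\|^4$ is a polynomial of degree at most $4T$ in the $\phi_j$ and their conjugates. Integrating the upper bound in \eqref{eq:Pi} gives
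\[
\mathfrak m(\R)\le\tfrac83G,\qquad\int(s-\tilde\mu)^2\mathfrak m(ds)\le\tfrac83G^3h^2/T^2 .
\]
If $T|Z|\le1$, then $G\le3$ and $|\tilde\mu|\le h$ by \eqref{eq:h}. The lower bound in \eqref{eq:Pi} is then at least $1/6$ on a subinterval of $[-h,h]$ of length $h/(2T)$. So $\mathfrak m(\R)\ge6^{-4}/2$ on this event. When $H=0$ we have $\tilde\mu=0$, and we simply set $\mathfrak m=\Dirac(0)$.

Average $\mathfrak m$ over $(\beta,Z)$. The result has order at most $12T$. Its mass lies in $[c,C]$, because $G\le3+T|Z|$. By \eqref{eq:H}, \eqref{eq:h} and independence, its second moment about $\mu$ is at most
\[
\frac C{T^2}\,\E(\sigma+H/T)^2\;\E(3+T|Z|)^5+C\,\E(\mu-\tilde\mu)^2\;\E(3+T|Z|)\le\frac{C\sigma^2}{T^2}.
\]
Dividing by a universal constant gives a kernel $Q'_T$ with this moment bound and with mass in $[c_0,1]$ for all $y$. Here $c_0\in(0,1)$ is universal.

\emph{Step 4: exact normalization.} Fix $\theta\in(0,1)$ with $1-c_0<\theta^2$. Let $k_*$ be the first integer with $\theta^{k_*}T<1$, and put $T_k=\lceil\theta^kT\rceil$ for $0\le k<k_*$. Run $Q'_{T_0},Q'_{T_1},\dots$ in turn, treating missing mass as failure. Return the first success, or $0$ if all runs fail. This defines a probability kernel of order at most $12\sum_kT_k\le CT$. Its mean-square error is at most
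\[
\sum_{k<k_*}(1-c_0)^k\frac{C\sigma^2}{\theta^{2k}T^2}+(1-c_0)^{k_*}\mu^2\le\frac{C\sigma^2}{T^2},
\]
since $(1-c_0)^{k_*}\le\theta^{2k_*}<T^{-2}$ and $\mu^2\le\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enc}]
Fix $x$ and put $w=x-Px$, so that $A^\top w=0$. Part (i) is immediate.

(ii) Let $\mathcal E=\{A_\Omega^\top A_\Omega\succeq pI/2\}$. The matrix $A_\Omega^\top A_\Omega$ has mean $pI$ and is a sum of independent positive semidefinite matrices of norm at most $\ell$. For such a sum, the matrix Chernoff inequality \cite{tropp} gives $\Pr(\mathcal E^c)\le de^{-p/(8\ell)}\le1/2$. Take
\[
\widehat K=\frac{\one_{\mathcal E}}{\Pr(\mathcal E)}\Dirac\bigl((A_\Omega^\top A_\Omega)^{-1}A_\Omega^\top x_\Omega\bigr).
\]
On $\mathcal E$, the error of this core is at most $(2/p)\|A_\Omega^\top w_\Omega\|$. Since $A^\top w=0$, we have $\E\|A_\Omega^\top w_\Omega\|^2=p\bar p\sum_j\ell_jw_j^2\le p\bar p\ell\|w\|^2$. Both parameters follow.

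(iii) Independently of $\Omega$, draw a set $\cS$ of $d$ coordinates with probability $\det(A_\cS)^2$. These probabilities sum to one by Cauchy--Binet. Put $s_0=A_\cS^{-1}x_\cS$, so that $s_0-A^\top x=A_\cS^{-1}w_\cS$. Let $A^{(k)}$ be $A$ with column $k$ replaced by $w$. Cramer's rule and Cauchy--Binet give the bound of \cite{dw}:
\begin{equation}\label{eq:vol}
\E\|s_0-A^\top x\|^2\le\sum_{k=1}^d\sum_{|\cS|=d}\det(A^{(k)}_\cS)^2=\sum_{k=1}^d\det(A^{(k)\top}A^{(k)})=d\|w\|^2 .
\end{equation}
Take $\widehat K=p^{-d}\one\{\cS\subseteq\Omega\}\Dirac(s_0)$. Its mean is the law of $s_0$, and $\E\|\widehat K\|_{\rm TV}^2=p^{-d}$.

(iv) We refine $s_0$. Put $y=x-As_0$. Then $A^\top x=s_0+A^\top y$, and $\E\|y\|^2\le(d+1)\|w\|^2$ by \eqref{eq:vol}. Let
\[
I=\cS\cup\{j:\ell_j>\bar p\}.
\]
Since $|I|\le2d/\bar p$, inequality \eqref{eq:kappa} gives $p^{-|I|}\le e^{2d(1+\kappa)}$.

Set $\zeta=\min(1,2\bar p)$ and $p'=\min(p,1/2)$, so that $\zeta(1-p')=\bar p$. A rate-$p$ mask is then distributed as the union of independent masks $\Omega'$ and $\Omega''$ of rates $1-\zeta$ and $p'$. Draw this pair from its conditional law given that its union is $\Omega$. Let $\Gamma$ be the complement of $I\cup\Omega'$. Given $\cS$, the event $\{I\subseteq\Omega\}$, the set $\Gamma$ and the set $\Omega''\setminus I$ are independent. Moreover,
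\[
A^\top x=s_1+A_\Gamma^\top y_\Gamma,\qquad s_1:=s_0+A_{\Gamma^c}^\top y_{\Gamma^c}.
\]
When $I\subseteq\Omega$, both $s_1$ and the entries of $y_\Gamma$ on $\Omega''$ can be computed from the observation.

Apply Lemma~\ref{lem:inner} to each column of $A_\Gamma$, and take the product of the $d$ kernels. This kernel $Q$ has order at most $CdT$. It estimates $A_\Gamma^\top y_\Gamma$ with mean-square error at most $C\|A_\Gamma\|_F^2\|y_\Gamma\|^2/T^2$. Let $\widehat Q$ be its unbiased estimate from the mask $\Omega''\cap\Gamma$, given by Lemma~\ref{lem:extra}. Define
\[
\widehat K(B)=p^{-|I|}\one\{I\subseteq\Omega\}\,\widehat Q(B-s_1).
\]
By independence, $\E[\widehat K\mid\cS,\Gamma]$ is the probability measure $Q(y_\Gamma,\cdot)$ translated by $s_1$. Each $j\notin I$ lies in $\Gamma$ independently with probability $\zeta\le2\bar p$, and has $\ell_j\le\bar p$. Therefore
\[
\E\bigl[\|A_\Gamma\|_F^2\|y_\Gamma\|^2\mid\cS\bigr]\le\zeta^2d\|y\|^2+\zeta\sum_{j\notin I}\ell_jy_j^2\le6d\bar p^2\|y\|^2 .
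\]
Averaging over $\cS$ gives $\eta\le Cd^2\bar p^2/T^2$. Finally, since $p'\ge p/2$,
\[
\E\|\widehat K\|_{\rm TV}^2\le e^{2d(1+\kappa)}(4e/p)^{CdT}\le e^{C_0d(1+\kappa)T}.\qedhere
\]
\end{proof}

\subsection{End-to-end bounds}

\begin{proof}[Proof of Proposition~\ref{prop:population}]
The curve $\rho_t$ is weakly continuous and solves the continuity equation with the field $v$, and $\int_0^1\!\int\|v\|^2d\rho_t\,dt<\infty$. Under these conditions the superposition principle \cite[Theorem 8.2.1]{ags} provides a random absolutely continuous path with $X_t\sim\rho_t$ and $\dot X_t=v(X_t,t)$ for almost every $t$. Let $\widehat X_t$ solve the learned equation with $\widehat X_1=X_1$. Gr\"onwall's inequality gives
\[
\|\widehat X_0-X_0\|\le e^{L_v}\int_0^1\|\hat v(X_t,t)-v(X_t,t)\|\,dt ,
\]
so $W_2(\hat p_s,\tilde p_s)\le e^{L_v}\varepsilon$. Drawing $x\sim p_M$ and then $s\sim K(x,\cdot)$ shows that $W_2^2(\nu,p_s^*)\le\eta\cL(U,V)$. The triangle inequality and Proposition~\ref{prop:pyth} prove \eqref{eq:pop}.

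For \eqref{eq:complete}, use the exact core and write $M_0=U_0S_0V_0^\top$. Since $\E[E\mid S_0]=0$,
\[
\cL(U,V)=\E\|(I-P_U)M_0\|_F^2+\E\|P_UM_0(I-P_V)\|_F^2+\E\|E-P_UEP_V\|_F^2 .
\]
These terms are at most $RC_S^2\sin^2\Theta_U$, $RC_S^2\sin^2\Theta_V$ and $\min(m_1,m_2)\tau^2$.
\end{proof}

\begin{lemma}[Signed empirical measures]\label{lem:signed}
Let $d\ge6$. Let $\overline K$ be the average of $n$ i.i.d.\ signed measures $\widehat K$ on the unit ball of $\R^d$. Suppose that their mean is a probability measure $\nu$ and that $\E\|\widehat K\|_{\rm TV}^2\le\Lambda$. Then the partitions of Section~\ref{sec:stage2} exist, and any probability measure $\tilde\nu$ on the ball minimizing \eqref{eq:lp} satisfies $\E W_2^2(\tilde\nu,\nu)\le C(\Lambda/n)^{2/d}$.
\end{lemma}

\begin{proof}
For each $l\le k$, take a $2^{-l}$-net of the ball with at most $(3\cdot2^l)^d$ points, using $\{0\}$ for $l=0$. Attach each point of the ball to a nearest point of net $k$, and each point of net $l$ to a nearest point of net $l-1$. Grouping points by their ancestor in net $l$ gives $\mathcal B_l$.

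Couple $\tilde\nu$ and $\nu$ by matching as much mass as possible inside the cells of $\mathcal B_k$, then inside those of $\mathcal B_{k-1}$, and so on. The mass left after level $l$ is $\frac12\sum_{B\in\mathcal B_l}|\tilde\nu(B)-\nu(B)|$. The part of it matched at level $l-1$ moves by at most $8\cdot2^{-l}$. Using also the minimality of $\tilde\nu$, we get
\[
W_2^2(\tilde\nu,\nu)\le16\cdot4^{-k}+32\|\tilde\nu-\nu\|_{\mathcal B}\le16\cdot4^{-k}+64\|\overline K-\nu\|_{\mathcal B}.
\]
For $1\le l\le k$ we have $2^lr\le1$. Since $\sum_{B\in\mathcal B_l}\widehat K(B)^2\le\|\widehat K\|_{\rm TV}^2$, Cauchy--Schwarz gives
\[
\E\sum_{B\in\mathcal B_l}|\overline K(B)-\nu(B)|\le\sqrt{|\mathcal B_l|\Lambda/n}\le(2^lr)^{d/2}\le(2^lr)^3 .
\]
Summing gives $\E\|\overline K-\nu\|_{\mathcal B}\le2r^2$. Finally, $4^{-k}\le4r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the first $n$ samples, and write $\cL^*=\cL(U^*,V^*)$. The true cores lie in the unit ball, so projection onto the ball increases neither $\eta$ nor $\Lambda$. Also $W_2^2(\tilde p_s,\tilde\nu)\le1/N\le(\Lambda/N)^{2/d}$. Proposition~\ref{prop:population} and Lemma~\ref{lem:signed} bound the conditional mean of $W_2^2(\hat p_M,p_M)$ by
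\begin{equation}\label{eq:cond}
\cL^*+C\bigl(\eta\cL^*+(\Lambda/N)^{2/d}\bigr)+2e^{2L_v}\varepsilon^2 .
\end{equation}
If $p=1$, Proposition~\ref{prop:geom}(i) finishes the proof. Assume $p<1$.

For $u\ge0$, let $\Psi(u)$ be the minimum of $\eta u+(\Lambda/N)^{2/d}$ over the encoders in Proposition~\ref{prop:enc}(iii)--(iv). Any of these with $\eta>d$ is dominated by volume sampling. So the minimum may be restricted to $\eta\le d$, and $\Psi$ is $d$-Lipschitz. Both $\cL^*$ and $\delta^2$ are within $\Delta$ of $\hat\delta^2$. The selected encoder therefore satisfies
\[
\eta\cL^*+(\Lambda/N)^{2/d}\le\Psi(\hat\delta^2)+d\Delta\le\Psi(\delta^2)+2d\Delta .
\]
In view of \eqref{eq:cond} and Proposition~\ref{prop:geom}(i), it remains to prove
\begin{equation}\label{eq:Psi}
\Psi(\delta^2)\le Cp^{-2}N^{-2/d}+Cd^2\gamma(\delta)^2 .
\end{equation}
Put $X=\kappa\delta N^{1/d}$ and $b=\log(1+X)$.

Suppose first that $b\ge2C_0(1+\kappa)$. Use extrapolation with $T=\lfloor b/(2C_0(1+\kappa))\rfloor$. By \eqref{eq:kappa}, $\sqrt\eta\,\delta\le Cd\kappa\delta/b$. The inequality $\log(1+X)\le X/\sqrt{1+X}$ gives
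\[
(\Lambda/N)^{1/d}\le N^{-1/d}\sqrt{1+X}\le N^{-1/d}X/b=\kappa\delta/b .
\]
As $\kappa\delta/b\le2\gamma(\delta)$ in this case, \eqref{eq:Psi} follows.

Suppose now that $b<2C_0(1+\kappa)$. Then $\bar p\delta\le C\gamma(\delta)$ by \eqref{eq:kappa}. If $p\le1/2$, volume sampling has $\eta\delta^2\le4d\bar p^2\delta^2$ and $(\Lambda/N)^{2/d}=p^{-2}N^{-2/d}$. If $p>1/2$, extrapolation with $T=1$ has $\eta\delta^2=C_0d^2\bar p^2\delta^2$ and $(\Lambda/N)^{2/d}\le CN^{-2/d}$. Both give \eqref{eq:Psi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
The set $\cS$ is a projection determinantal sample, which can be drawn by $d$ successive orthogonal projections \cite{hkpv}. Each core then requires one linear solve.

The event $\cS\subseteq\Omega$ has probability $p^d$ and is independent of $(x,\cS)$. Given Stage I and their number $n'\sim\mathrm{Bin}(n,p^d)$, the retained cores are thus i.i.d.\ from the encoded law. Apply Lemma~\ref{lem:signed} to their point masses, with $\Lambda=1$. Jensen's inequality and $\E(1+n')^{-1}\le((n+1)p^d)^{-1}$ give
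\[
\E W_2^2(\tilde\nu,\nu)\le C\,\E(1+n')^{-2/d}\le Cp^{-2}N^{-2/d}.
\]
Now use \eqref{eq:pop} with $\eta=d$, Proposition~\ref{prop:geom}(iii), and $p^{-1}N^{-1/2}\le p^{-2}N^{-2/d}$.
\end{proof}

\subsection{Lower bounds}

We use the following form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $\Xi$ be finite and $\omega\in\{\pm1\}^\Xi$. Each of $N$ independent observations consists of a uniform label $\xi\in\Xi$ and a discrete datum whose law depends only on $(\xi,\omega_\xi)$. For each $\xi$, suppose that both signs give the same likelihood outside a set of \emph{informative} data of probability at most $|\Xi|/(2N)$. Let $\mu_\omega=|\Xi|^{-1}\sum_\xi\mu_{\xi,\omega_\xi}$, where the $2|\Xi|$ laws $\mu_{\xi,\pm1}$ have supports at mutual distance at least $2h$. Then every estimator satisfies $\max_\omega\E W_2^2(\hat p,\mu_\omega)\ge h^2/4$.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly, and let $\omega'$ be a conditionally independent draw from its posterior. The likelihood factors over labels. With probability at least $1/2$, a given label $\xi$ has no informative datum, and then the posterior of $\omega_\xi$ is uniform. So $\Pr(\omega_\xi\ne\omega'_\xi)\ge1/4$. When the two signs differ, all the mass of $\mu_{\xi,\omega_\xi}$ must move by at least $2h$. Hence
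\[
h^2\le\E W_2^2(\mu_\omega,\mu_{\omega'})\le2\E W_2^2(\hat p,\mu_\omega)+2\E W_2^2(\hat p,\mu_{\omega'})=4\E W_2^2(\hat p,\mu_\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct three families. In each we reveal the labels, which can only help the estimator. For $k\ge2$, let $\Xi_k\subset\R^d$ be the grid with $k$ equally spaced values from $-1/(2R)$ to $1/(2R)$ in each coordinate. Its spacing is $1/(R(k-1))$. A uniform $\xi\in\Xi_k$ has $\|\xi\|\le1/2$ and $\E\xi\xi^\top=\lambda I$, where $\lambda\ge1/(12d)$.

\emph{Family 1: sampling the core.} Put $k=1+\lceil2pN^{1/d}\rceil$ and $h=1/(4Rk)$. Draw $\xi$ uniformly from $\Xi_k$, and draw $\beta\in\{\pm1\}^d$ uniformly subject to $\prod_j\beta_j=\omega_\xi$. Let $M$ have upper left block $\mathrm{mat}(\xi+h\beta)$ and zeros elsewhere. Then $\|M\|_F\le1$ and $\delta=0$, and the possible matrices are $2h$-separated.

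Any $d-1$ of the signs are uniform. So a datum is informative only if the whole block is observed, which has probability $p^d\le k^d/(2N)$. Lemma~\ref{lem:assouad} applies with $\mu_\omega=p_M$. Since $h\ge\min\{1,p^{-1}N^{-1/d}\}/(16R)$, it gives the first term in both (i) and (ii).

\emph{Family 2: hiding the residual.} Assume $p<1$ and $\delta_0>0$, since otherwise $\gamma(\delta_0)=0$. Let $b=1$ if $p\le1/2$, and otherwise let $b$ be the least odd integer with $b\ge1/\bar p$. Represent a sign $\beta$ by a uniformly random block in $\{\pm1\}^b$ with sum $\beta$. Call a masked block \emph{blank} if exactly one entry is missing and the observed entries sum to zero. Each blank outcome has the same likelihood under both signs. Their total probability is
\[
\alpha=\tfrac{b+1}2\,\bar p\,p^{b-1}.
\]
If $p\le1/2$, then $1-\alpha=p$. If $p>1/2$, then $p^{b-1}\ge p^{1+1/\bar p}\ge1/8$, so $\alpha\ge1/16$. In both cases
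\begin{equation}\label{eq:block}
\kappa':=-\log(1-\alpha)\ge c(1+\kappa),\qquad\frac1{2\kappa}\le b\le\frac{3(1+\kappa)}\kappa .
\end{equation}
Set
\[
k=\Bigl\lceil\frac{2b}{\delta_0}\Bigr\rceil,\qquad L=2+\Bigl\lceil\frac{\log(1+2Nk^{-d})}{\kappa'}\Bigr\rceil,\qquad m=bL,\qquad h=\frac{\delta_0}{8Rm}.
\]
With $X=\kappa\delta_0N^{1/d}$, we have $1+2Nk^{-d}\le(1+2X)^d$. So \eqref{eq:block} gives
\begin{equation}\label{eq:m}
m\le\frac{Cd\,(1+\kappa+\log(1+X))}\kappa,\qquad h\ge\frac{c\,\gamma(\delta_0)}{R^3}.
\end{equation}
Since $\log(1+X)\le\kappa+\log N$, the size condition in (i) ensures $m_1\ge m+R-1$.

Let $U_0$ have columns $m^{-1/2}(e_1+\dots+e_m),e_{m+1},\dots,e_{m+R-1}$, and let $V_0$ have columns $e_1,\dots,e_R$. Draw $\xi$ uniformly from $\Xi_k$, and draw $\beta\in\{\pm1\}^L$ uniformly subject to $\prod_i\beta_i=\omega_\xi$. Let $z\in\R^{m_1}$ consist of $L$ independent blocks representing $\beta_1,\dots,\beta_L$, followed by zeros. Define
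\[
M=U_0\,\mathrm{mat}(\xi)V_0^\top+h\sqrt m\,ze_1^\top .
\]
The second summand has norm $\delta_0/(8R)$, so $p_M\in\mathcal M(\delta_0)$.

Let $P_0$ be the projector associated with $(U_0,V_0)$, and put $\mu_\omega=(P_0)_\#p_M$. In core coordinates $\mu_\omega$ is the law of $\xi+h(\sum_i\beta_i)e_1$. Sums of signs with different products differ by at least $2$. The grid spacing is at least $\delta_0/(2Rb)\ge2(L+1)h$. So the separation required by Lemma~\ref{lem:assouad} holds. If some block is blank, flipping its sign shows that the likelihood does not depend on $\omega_\xi$. No block is blank with probability $e^{-\kappa'L}\le k^d/(2N)$. The lemma gives
\begin{equation}\label{eq:proj}
\max_\omega\E W_2^2(\hat p,\mu_\omega)\ge h^2/4 .
\end{equation}

It remains to rule out a gain from choosing other subspaces. Since $L\ge2$, we have $\E[z\mid\xi]=0$. Thus $\Sigma=\lambda P_0+\Sigma'$, where $\Sigma'\succeq0$ and $\tr\Sigma'\le1/(64d)\le\lambda/2$. By symmetry, the first $m$ row sums of $\E zz^\top$ are equal, so $\Sigma'$ commutes with $P_0$. For every orthogonal projector $P$ of rank $d$ it follows that
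\[
\tr((P_0-P)\Sigma)\ge\lambda\tr(P_0(I-P))-\tfrac\lambda2\tr((I-P_0)P)=\tfrac\lambda4\|P-P_0\|_F^2 .
\]
In particular $\delta^2=\cL(U_0,V_0)$. As $\|\Sigma\|_2\le3\lambda/2$, we also get $\E\|Px-P_0x\|^2\le6(\cL(U,V)-\delta^2)$ for every $(U,V)$. If $\hat p$ is supported on the range of $P$, the triangle inequality and Proposition~\ref{prop:pyth} now give
\[
W_2^2(\hat p,\mu_\omega)\le2W_2^2(\hat p,P_\#p_M)+12(\cL(U,V)-\delta^2)\le12\bigl(W_2^2(\hat p,p_M)-\delta^2\bigr).
\]
With \eqref{eq:m} and \eqref{eq:proj}, this proves the second term in (i).

\emph{Family 3: unrestricted estimators.} By a volume argument, the Frobenius ball of radius $\delta_0>0$ contains $2^{m_1m_2}\ge4N$ points at mutual distance at least $\delta_0/2$. Arrange $4N$ of them in $2N$ pairs, indexed by $\Xi$. Let $\omega$ select one point from each pair, and let $p_M=\mu_\omega$ be uniform on the selected points. Then $p_M\in\mathcal M(\delta_0)$. Lemma~\ref{lem:assouad} applies with $h=\delta_0/4$ and every datum counted as informative. This proves the second term in (ii).

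In each part, the supremum is at least the average of the two bounds obtained.
\end{proof}

\end{document}
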